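# A SHORT PROOF OF LEGENDRE DUALITY FOR NONCONVEX EXTREMIZATION AND VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One short argument is shown to give both of Ekeland's duality theorems for nonconvex problems: the finite-dimensional one, and the variational one, posed in Hilbert spaces with a trace map and a convex lower semicontinuous boundary term. The boundary is treated as one more point of the domain. The primal and dual integrands then add up to a function with integral zero, so that the values are opposite. The variational theorem is proved with the sign of the dual boundary term corrected; an example shows that it fails with the printed sign.

**Introduction.** Ekeland [3] attached to a nonconvex extremization problem a dual problem, and showed that their solutions correspond and have opposite values. His paper does this twice, first in finite dimensions [3, Thm. 3.2] and then for the calculus of variations [3, Thm. 4.3]. The second proof quotes an abstract Green's formula and the inversion rule for subdifferentials, handles the interior and the boundary separately, computes the dual value, and leaves the converse to a similar argument.

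We replace these proofs by a single one, a few lines long. If the boundary is collapsed to a point of mass one, the transversality condition takes the same form as the Euler–Lagrange equation, and Green's formula says that two sets of functions are orthogonal. No value remains to be computed, and no separate converse is needed. The two quoted facts also receive short direct proofs. Apart from elementary properties of $L^2$, we assume only that a point can be separated from a closed convex set which does not contain it.

Section 1 deals with the Legendre transformation, § 2 with the duality argument and the finite-dimensional theorem, and § 3 with the variational theorem and its sign. Earlier work is discussed in § 4.

**1. Legendre transforms of sets.** Let $X$ and $P$ be real vector spaces with a bilinear pairing, written $px$ or $xp$. The *Legendre transformation* is the map

$$\mathscr L:X\times P\times\mathbb R\to P\times X\times\mathbb R,\qquad \mathscr L(x,p,z)=(p,x,px-z).\tag{1.1}$$

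Applying it twice gives back $(x,p,z)$, so it is a bijection. This is all that § 2 requires.

For the boundary term of § 3, we must identify one particular transform. Let $T$ be a real Hilbert space with dual $T'$, and let $\Phi$ be an extended real-valued function on $T$. As usual,

$$\Phi^*(s)=\sup_{u\in T}\{su-\Phi(u)\},\qquad s\in T',$$

and $s\in\partial\Phi(t)$ means that $\Phi(t)$ is finite and that this supremum is attained at $t$. We put

$$J(\Phi)=\{(t,s,\Phi(t))\mid s\in\partial\Phi(t)\}\subset T\times T'\times\mathbb R,$$

and define $\partial\Phi^*$ and $J(\Phi^*)$ by exchanging $T$ and $T'$.

PROPOSITION 1.1. *If $\Phi:T\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, then $\mathscr LJ(\Phi)=J(\Phi^*)$.*

*Proof.* Each of the relations $(t,s,z)\in J(\Phi)$ and $(s,t,st-z)\in J(\Phi^*)$ implies $\Phi^*(s)=st-z$, so we may assume this equality. It gives $\Phi(t)\ge z$, and shows that the epigraph $C$ of $\Phi$ is nonempty. The first relation now reduces to $(t,z)\in C$, and the second to

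$$\Phi^*(s')\ge s't-z\qquad\text{for all }s'\in T'.\tag{1.2}$$

If $(t,z)\in C$, then (1.2) holds by the definition of $\Phi^*$. If not, separate $(t,z)$ strictly from the closed convex set $C$ [2, Thm. 1.7]: there are $a\in T'$ and $b\in\mathbb R$ with

$$a(u-t)-b(r-z)\le-1\qquad\text{for all }(u,r)\in C.$$

Letting $r\to+\infty$ shows that $b\ge0$. Add the inequality $s(u-t)-(r-z)\le0$, which holds on $C$ because $\Phi^*(s)=st-z$, and divide by $1+b$. For $s'=(a+s)/(1+b)$ we obtain $\Phi^*(s')\le s't-z-1/(1+b)$, so (1.2) fails. □

**2. Orthogonality and duality.** Let $(S,\mu)$ be a measure space. For each $\sigma\in S$, take paired spaces $X_\sigma$, $P_\sigma$ and an arbitrary set $W_\sigma\subset X_\sigma\times P_\sigma\times\mathbb R$. Let $M$ be a set of maps $\sigma\mapsto u(\sigma)\in X_\sigma$, and $N$ a set of maps $\sigma\mapsto v(\sigma)\in P_\sigma$. We call $M$ and $N$ *orthogonal* if

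$$vu\in L^1(S)\quad\text{and}\quad\int_S vu\,d\mu=0\qquad\text{for all }u\in M,\ v\in N.\tag{2.1}$$

DEFINITION 2.1. A *solution* of the problem $(W;M,N)$ is a triple $(u,v,z)\in M\times N\times L^1(S)$ such that

$$(u(\sigma),v(\sigma),z(\sigma))\in W_\sigma\qquad\text{for a.e. }\sigma.$$

Its *value* is $\int_S z\,d\mu$. The *dual problem* is $(\mathscr LW;N,M)$.

THEOREM 2.2. *If $M$ and $N$ are orthogonal, then $(u,v,z)\mapsto(v,u,vu-z)$ is a bijection from the solutions of $(W;M,N)$ onto those of its dual, and it changes the sign of the value.*

*Proof.* Let $u\in M$, $v\in N$ and $z+z'=vu$. Since $\mathscr L$ is a bijection, $(u,v,z)(\sigma)\in W_\sigma$ if and only if $(v,u,z')(\sigma)\in\mathscr LW_\sigma$. By (2.1), $z$ is integrable if and only if $z'$ is, and their integrals then add up to zero. □

The finite-dimensional theorem is the case where $S$ is a point. In the notation of [3], the problem $\operatorname{ext}U$ asks for the pairs $(x,z)$ with $(x,0,z)\in U$, and its values are the numbers $z$ which occur. The set of values of a problem $(\mathscr P)$ is written $\{\operatorname{ext}\mathscr P\}$. Given a linear map $A:\mathbb R^n\to\mathbb R^m$ and any set $W\subset\mathbb R^{n+m}\times\mathbb R^{n+m}\times\mathbb R$, consider

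$$\operatorname{ext}\ \{(x,\ p+A^*q,\ z)\mid(x,Ax;p,q;z)\in W\},\tag{$\mathscr P$}$$

$$\operatorname{ext}\ \{(q,\ y-Ax,\ z')\mid(-A^*q,q;x,y;z')\in\mathscr LW\}.\tag{$\mathscr P^*$}$$

THEOREM 2.3 [3, Thm. 3.2]. *The following two conditions are equivalent:*

$$(x,Ax;-A^*q,q;z)\in W,\qquad z'=-z;\tag{2.2}$$

$$(-A^*q,q;x,Ax;z')\in\mathscr LW,\qquad z=-z'.\tag{2.3}$$

*A pair $(x,z)$ solves $(\mathscr P)$ exactly when they hold for some $(q,z')$, and a pair $(q,z')$ solves $(\mathscr P^*)$ exactly when they hold for some $(x,z)$. In particular, $\{\operatorname{ext}\mathscr P\}=-\{\operatorname{ext}\mathscr P^*\}$.*

*Proof.* The sets $M=\{(x,Ax)\}$ and $N=\{(-A^*q,q)\}$ are orthogonal in $\mathbb R^{n+m}$. Theorem 2.2, with $S$ a point of mass one, gives the equivalence. The rest follows on setting the middle entries of $(\mathscr P)$ and $(\mathscr P^*)$ equal to zero. □

**3. Application to variational problems.** Let $\Omega$ be an open subset of $\mathbb R^n$, or any measure space. Put $H=L^2(\Omega;\mathbb R^k)$ and $E=L^2(\Omega;\mathbb R^m)$, with scalar products $(\cdot,\cdot)$. As in [3], the data are:

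- a Hilbert space $V$ continuously embedded in $H$, and a continuous linear map $A:V\to E$;
- a continuous linear map $\tau$ from $V$ onto a Hilbert space $T$, whose kernel is dense in $H$;
- a convex lower semicontinuous function $\Phi:T\to\mathbb R\cup\{+\infty\}$;
- sets $W_\omega\subset\mathbb R^{k+m}\times\mathbb R^{k+m}\times\mathbb R$, for $\omega\in\Omega$.

In [3] the $W_\omega$ are Lagrangian submanifolds; here they are arbitrary. The dual problem is stated by means of Green's formula, which we obtain by taking an annihilator.

PROPOSITION 3.1. *One can find a Hilbert space $V^*$ continuously embedded in $E$, and continuous linear maps $A^*:V^*\to H$, $\tau^*:V^*\to T'$, with*

$$(-A^*q,x)+(q,Ax)+\langle-\tau^*q,\tau x\rangle=0\qquad\text{for all }x\in V,\ q\in V^*.\tag{3.1}$$

*Proof.* The triples $(p,q,s)$ such that $(p,x)+(q,Ax)+\langle s,\tau x\rangle=0$ for all $x\in V$ form a closed subspace $G$ of the Hilbert space $H\times E\times T'$. If $(p,0,s)\in G$, then $p=0$ because $\ker\tau$ is dense, and then $s=0$ because $\tau$ is onto. So $G$ projects injectively into $E$. Let $V^*$ be its image, with the norm of $G$, and write $(-A^*q,q,-\tau^*q)$ for the element of $G$ above $q$. The three coordinate maps are continuous on $G$, as required. □

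From here on, $V^*$, $A^*$, $\tau^*$ may be any objects with the properties stated in Proposition 3.1.

Let $F_\omega$ and $\mathscr LF_\omega$ be the multivalued functions whose graphs are obtained from $W_\omega$ and $\mathscr LW_\omega$ by dropping the middle factor. The two variational problems are written

$$\operatorname*{ext}_{x\in V}\ \int_\Omega F_\omega(x,Ax)\,d\omega+\Phi(\tau x),\tag{$\mathscr P$}$$

$$\operatorname*{ext}_{q\in V^*}\ \int_\Omega\mathscr LF_\omega(-A^*q,q)\,d\omega+\Phi^*(-\tau^*q).\tag{$\mathscr P^*$}$$

Their precise meaning is as follows; the conditions are (4.2)–(4.4) and (4.9)–(4.10) of [3].

DEFINITION 3.2. A pair $(x,z)\in V\times L^1(\Omega)$ is an *extremal* of $(\mathscr P)$ if, for some $q\in V^*$,

$$(x,Ax;-A^*q,q;z)(\omega)\in W_\omega\ \text{ a.e.},\qquad-\tau^*q\in\partial\Phi(\tau x).\tag{3.2}$$

A pair $(q,z')\in V^*\times L^1(\Omega)$ is an *extremal* of $(\mathscr P^*)$ if, for some $x\in V$,

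$$(-A^*q,q;x,Ax;z')(\omega)\in\mathscr LW_\omega\ \text{ a.e.},\qquad\tau x\in\partial\Phi^*(-\tau^*q).\tag{3.3}$$

Their respective *values* are

$$\zeta=\int_\Omega z\,d\omega+\Phi(\tau x),\qquad\zeta'=\int_\Omega z'\,d\omega+\Phi^*(-\tau^*q).\tag{3.4}$$

THEOREM 3.3 ([3, Thm. 4.3], with the sign of $\Phi^*$ corrected). *With the data above, let $x\in V$ and $q\in V^*$, and let $z$, $z'$ be real functions on $\Omega$ related by*

$$z+z'=q\cdot Ax-x\cdot A^*q.$$

*Then $z$ is integrable and (3.2) holds if and only if $z'$ is integrable and (3.3) holds. In that case $\zeta'=-\zeta$.*

*Thus an extremal of either problem, together with any $q$ or $x$ attached to it by Definition 3.2, yields an extremal of the other with the opposite value. In particular, $\{\operatorname{ext}\mathscr P\}=-\{\operatorname{ext}\mathscr P^*\}$.*

*Proof.* Let $S$ consist of $\Omega$ and one more point $\gamma$ of mass one. Put $X_\gamma=T$, $P_\gamma=T'$ and $W_\gamma=J(\Phi)$, so that $\mathscr LW_\gamma=J(\Phi^*)$ by Proposition 1.1. Let $M$ and $N$ consist of the maps

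$$u=\begin{cases}(x,Ax)&\text{on }\Omega,\\ \tau x&\text{at }\gamma,\end{cases}\qquad\qquad v=\begin{cases}(-A^*q,q)&\text{on }\Omega,\\ -\tau^*q&\text{at }\gamma,\end{cases}$$

for $x\in V$ and $q\in V^*$. The product $vu$ is integrable by the Cauchy–Schwarz inequality, and (3.1) says that its integral is zero.

For $(W;M,N)$, Definition 2.1 now reads: (3.2) holds, $z$ is integrable, and $z(\gamma)=\Phi(\tau x)$. For the dual it reads: (3.3) holds, $z'$ is integrable, and $z'(\gamma)=\Phi^*(-\tau^*q)$. The values are those of (3.4). The assertion is therefore Theorem 2.2. □

Convexity was used only to identify $\mathscr LW_\gamma$. A nonconvex boundary term is covered as well: take for $W_\gamma$ any subset of $T\times T'\times\mathbb R$, and use $\mathscr LW_\gamma$ in the dual problem.

We now justify the correction. In [3] the dual value is printed as $\int_\Omega z'\,d\omega-\Phi^*(-\tau^*q)$. By Theorem 3.3, this number equals

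$$-\zeta-2\Phi^*(-\tau^*q).$$

So the printed assertion on values holds at exactly those extremals where $\Phi^*(-\tau^*q)=0$, and there it coincides with ours. This includes all extremals when $\Phi$ is the indicator function of a closed linear subspace. The slip occurs between (4.16) and (4.17) of [3].

For a case where the sign matters, take the problem

$$\operatorname{ext}\int_0^1\tfrac12\dot x^2\,d\omega,\qquad x(0)=0,\quad x(1)=1.$$

Here $V=V^*=H^1(0,1)$ and $W_\omega=\{(\xi,\eta;0,\eta;\eta^2/2)\mid\xi,\eta\in\mathbb R\}$, while

$$Ax=\dot x,\qquad A^*q=-\dot q,\qquad\tau x=(x(0),x(1)),\qquad\tau^*q=(-q(0),q(1)).$$

The function $\Phi$ is the indicator of the point $(0,1)\in\mathbb R^2$, so that $\Phi^*(s_0,s_1)=s_1$. Condition (3.2) forces $x(\omega)=\omega$, $q=1$ and $z=\frac12$. Hence each problem has exactly one extremal, with $\zeta=\frac12$, $z'=\frac12$ and $\Phi^*(-\tau^*q)=-1$. Formula (3.4) gives the dual value $-\frac12$, whereas the printed sign gives $\frac32$.

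**4. Comments.** Theorems 2.3 and 3.3 are Ekeland's [3], and so is the observation on which they rest, that the term $px$ in (1.1) cancels on solutions. His finite-dimensional proof is already a direct substitution. Ours condenses it, and no new idea is claimed there. Limouzineau [6, Prop. 1.18] gives a comparable set-theoretic check that $\mathscr L$ exchanges two finite-dimensional reductions, the slice and the contour.

The simplification lies in the variational theorem. Adjoining the point $\gamma$ makes it an instance of the same substitution, in both directions at once. It removes the computation (4.15)–(4.17) of [3], and the sign of the boundary term comes out automatically. That sign agrees with Rockafellar's duality for convex problems of Bolza [10].

The principle behind Theorem 2.2 is familiar in network theory. Currents and voltages are orthogonal (Tellegen [12]), so that the total content and co-content of a nonlinear network (Millar [7]) are opposite. Convex duality on a pair of orthogonal subspaces is developed in [11].

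Propositions 1.1 and 3.1 are known, and are proved here so that no part of the work is left to a citation. The first is usually deduced from the Fenchel–Moreau theorem $\Phi^{**}=\Phi$. The device of adding an affine minorant to a separating functional comes from the standard proof of that theorem [5, Chap. I]. The second is due to Aubin [1]. The usual construction defines $A^*$ by density and Riesz representation, checks that its domain is complete, and obtains $\tau^*$ from the open mapping theorem. We avoid these steps by applying von Neumann's graph description of the adjoint [13] to the pair $(A,\tau)$.

Ekeland returned to nonconvex duality in [4], and Penot [8], [9] has placed it in more general frameworks. I know these three works only in outline, and claim no priority over them for the abstract form of Theorem 2.2 or for the correction of the sign.

REFERENCES

[1] J.-P. AUBIN, *Approximation of Elliptic Boundary-Value Problems*, John Wiley, New York, 1972.

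[2] H. BREZIS, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[3] I. EKELAND, *Legendre duality in nonconvex optimization and calculus of variations*, SIAM J. Control Optim., 15 (1977), pp. 905–934.

[4] ———, *Nonconvex duality*, Bull. Soc. Math. France, Mém. 60 (1979), pp. 45–55.

[5] I. EKELAND AND R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[6] M. LIMOUZINEAU, *Operations on Legendrian submanifolds*, arXiv:1611.06823, 2016.

[7] W. MILLAR, *Some general theorems for non-linear systems possessing resistance*, Philos. Mag. (7), 42 (1951), pp. 1150–1160.

[8] J.-P. PENOT, *Critical duality*, J. Global Optim., 40 (2008), pp. 319–338.

[9] ———, *Ekeland duality as a paradigm*, in Advances in Applied Mathematics and Global Optimization, D. Y. Gao and H. D. Sherali, eds., Springer, New York, 2009.

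[10] R. T. ROCKAFELLAR, *Existence and duality theorems for convex problems of Bolza*, Trans. Amer. Math. Soc., 159 (1971), pp. 1–40.

[11] ———, *Network Flows and Monotropic Optimization*, John Wiley, New York, 1984.

[12] B. D. H. TELLEGEN, *A general network theorem, with applications*, Philips Res. Rep., 7 (1952), pp. 259–269.

[13] J. VON NEUMANN, *Über adjungierte Funktionaloperatoren*, Ann. of Math., 33 (1932), pp. 294–310.
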